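# SHORT PROOFS OF THE MEMORY BOUNDS FOR MEAN-FIELD SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does a sequential sampler for $n$ critical Curie–Weiss spins need order $n^{1/4}$ states? We show that the lower bound comes directly from the partition function. Across the middle cut, the zero-field critical Gibbs weight is a product of two substochastic kernels. The Cauchy–Schwarz inequality then shows that total-variation error $\varepsilon\in(0,1)$ requires at least $(1-\varepsilon)^2n^{1/4}/4$ states for even $n$. In the other direction, integration by parts and a tangent grid show that $8n^{1/4}/\varepsilon$ states suffice at criticality, and that $O_\beta(1/\varepsilon)$ suffice at each fixed positive coupling $\beta\ne1$. This reproves the fixed-error theorem of Anonymous (2026), with a wider range of errors and a better dependence on the error. We also reprove the exact state count for rank-one quadratic Gibbs laws from that paper, verifying the optimal generator by conditional independence alone. All bounds count retained states, with the clock and transition tables free.

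## 1 INTRODUCTION

A sampler that cannot reread its output must carry all dependence between past and future in its internal state. Anonymous (2026) determined how many states this takes for mean-field spin systems. For exact sampling of a rank-one quadratic Gibbs law at nonzero coupling, the answer is a count of weighted sums. For the homogeneous zero-field ferromagnet at a fixed error $0<\varepsilon\le1/8$, it has order $n^{1/4}$ at the critical coupling (for even $n$) and is bounded at every other fixed coupling.

Most of the work in that paper goes into the fixed-error theorem. Its lower bound estimates the point masses of the magnetization and transfers the estimate to one half of the system. It then compares the two halves, places them in randomly shifted bins, and applies an inequality for nearly diagonal mixtures. Its upper bound analyzes a latent potential separately in three regimes. We give a proof that needs none of these steps.

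**Contributions.** First, we derive the critical lower bound from a pointwise factorization of the Gibbs weight. The only asymptotic input is a one-line estimate of the partition function. Second, we obtain the upper bounds from one integration-by-parts identity, treating the two noncritical phases together and never truncating the latent variable. Third, we verify the exact generator without computing any transition probability. Both main theorems of Anonymous (2026) are proved in full in Sections 3 and 4, and no result of that paper is assumed. Table 1 compares the arguments.

Table 1: Ingredients of the two proofs.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Critical lower bound | Stirling and entropy estimates, a hypergeometric identity, a conditional variance, shifted bins, a near-diagonal lemma | A kernel factorization, Cauchy–Schwarz, and $Z\ge n^{1/4}$ |
| Latent concentration | Two-sided potential bounds and ratios of integrals in three regimes | One identity with two test functions |
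| Discretization | Relative entropy, Pinsker's inequality, truncation, a uniform grid | A derivative bound and a tangent grid |
| Exact generator | Two message recursions, three types of kernel, normalization, telescoping | Conditional independence |
| Exact lower bound | Rank of an exponential matrix | Unchanged |

**Relation to prior work.** The closest work is Anonymous (2026), which contains the only earlier proofs of these theorems that we know. We take from it the model, the rank argument, the switch from a prefix sum to a suffix sum, and the plan of storing a rounded auxiliary field. Bounding total variation by differentiating a Gibbs law also appears there, for a different purpose. The auxiliary field is classical (Hubbard, 1959); see Barhoumi-Andréani et al. (2023) for its role as a de Finetti variable. The order of the critical partition function is also well known, and Gantert et al. (2026) give a recent derivation of the lower estimate by Stirling's formula.

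The remaining tools have standard origins. Lemma 4 is the test of Schur (1911), applied to the entrywise square root of a probability matrix. Ambainis et al. (2003) used such square-root matrices to study the communication cost of sampling. Fawzi and Parrilo (2015) bounded nonnegative rank by a related use of Cauchy–Schwarz over rank-one terms. Our integration by parts is the density form of Stein's identity (Stein et al., 2004), and deducing concentration from an approximate mean-field equation follows Chatterjee (2007) and Chatterjee and Dey (2010). The tangent grid is a companding quantizer (Bennett, 1948), which gives a case of the moment bound of Pierce (1970). What we add is the factorization (11) and the resulting shorter route to the theorems.

## 2 Interface and main results

For $\beta\in\mathbb R$ and $w,h\in\mathbb R^n$, consider the law

$$
P_{\beta,w,h}(x)\propto\exp\Big\{\frac{\beta}{2n}\Big(\sum_{i=1}^n w_ix_i\Big)^2+\sum_{i=1}^n h_ix_i\Big\},\qquad x\in\{-1,+1\}^n. \tag{1}
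$$

The Curie–Weiss law is $P_{n,\beta}=P_{\beta,\mathbf 1,0}$.

**Definition 1** (Retained-state generator; Anonymous, 2026)**.** A generator has finite state sets, a deterministic initial state $S_0$, and arbitrary kernels $T_1,\dots,T_n$. Given everything produced before step $t$, the output $X_t$ and the new state $S_t$ have joint law $T_t(\cdot,\cdot\mid S_{t-1})$. The width of the generator is $\max_t|\operatorname{supp}(S_t)|$.

Let $K_\varepsilon(P)$ be the least width of a generator whose output law $Q$ satisfies $\mathrm{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|\le\varepsilon$. Put $B_\varepsilon(P)=\lceil\log_2K_\varepsilon(P)\rceil$.

In any generator, $X_{\le t}$ and $X_{>t}$ are independent given $S_t$. Writing $u$ for the first $t$ spins and $v$ for the rest, we therefore have

$$
Q(u,v)=\sum_{s\in\operatorname{supp}(S_t)}\lambda_s\,p_s(u)\,q_s(v) \tag{2}
$$

for some probability vectors $\lambda$, $p_s$ and $q_s$.

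Let $L_t=\sum_{i\le t}w_ix_i$ and $R_t=\sum_{i>t}w_ix_i$. Denote by $a_t$ and $c_t$ the numbers of distinct values that $L_t$ and $R_t$ take on $\{-1,+1\}^n$.

**Theorem 2** (Exact width)**.** *Let $\beta\ne0$ and $w,h\in\mathbb R^n$. Any generator with output law $P_{\beta,w,h}$ satisfies $|\operatorname{supp}(S_t)|\ge\min(a_t,c_t)$ for all $t$, and some such generator has equality for all $t$. Hence*

$$
K_0(P_{\beta,w,h})=\max_{0\le t\le n}\min(a_t,c_t).
$$

*For $\beta=0$, one state suffices.*

**Theorem 3** (Fixed-error width)**.** *Let $n\ge2$ and $0<\varepsilon<1$. For even $n$,*

$$
\frac{(1-\varepsilon)^2}{4}\,n^{1/4}\le K_\varepsilon(P_{n,1})\le\frac{8}{\varepsilon}\,n^{1/4}. \tag{3}
$$

*For odd $n$, the same bounds hold with the denominator $4$ replaced by $7$. For each $\beta>0$ with $\beta\ne1$, there is a constant $C_\beta$, independent of $n$ and $\varepsilon$, such that*

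$$
1\le K_\varepsilon(P_{n,\beta})\le C_\beta/\varepsilon. \tag{4}
$$

*Consequently $B_\varepsilon(P_{n,1})=\frac14\log_2n+O_\varepsilon(1)$, and $B_\varepsilon(P_{n,\beta})=O_{\beta,\varepsilon}(1)$ for positive $\beta\ne1$.*

Theorem 2 is the theorem of the same number in Anonymous (2026). Theorem 3 of that paper assumes $\varepsilon\le1/8$, has a lower bound $cn^{1/4}$ for even $n$, and has $\varepsilon^{-3/2}$ in both upper bounds. It follows from (3) and (4) with $c=49/256$.

## 3 Exact generation: a cut rank and conditional independence

We prove Theorem 2. When $\beta=0$ the spins are independent, so assume $\beta\ne0$ and write $P=P_{\beta,w,h}$. Expanding the square in (1) at cut $t$ gives

$$
P(u,v)=f(u)\,g(v)\,e^{\beta L_t(u)R_t(v)/n},\qquad f,g>0. \tag{5}
$$

**Lower bound.** By (5), the matrix $P(u,v)$ has the same rank as the $a_t\times c_t$ matrix $(e^{\beta lr/n})$, where $l$ and $r$ run over the values of $L_t$ and $R_t$. Suppose a $j\times j$ submatrix of the latter were singular. Then a nontrivial combination of $j$ real exponentials with distinct exponents would have $j$ distinct real zeros. Take such a combination with $j$ minimal, so that $j\ge2$ and no coefficient vanishes. Divide by one of the exponentials and differentiate. By Rolle's theorem, the result has $j-1$ terms and at least $j-1$ zeros, a contradiction. The rank is therefore $\min(a_t,c_t)$. By (2), it is at most $|\operatorname{supp}(S_t)|$ for any exact generator.

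**A matching generator.** Draw $X\sim P$. Define $S_t=L_t(X)$ if $a_t\le c_t$, and $S_t=R_t(X)$ otherwise. Then $S_0=0$, and $S_t$ takes exactly $\min(a_t,c_t)$ values because $P$ has full support.

The value set of $L_{t+1}$ contains a translate of that of $L_t$, so $a_t$ is nondecreasing. Likewise $c_t$ is nonincreasing. The definition of $S_t$ thus changes at most once, from $L$ to $R$. We use three facts.

1. Given $S_t$, the vectors $X_{\le t}$ and $X_{>t}$ are independent. Indeed, fixing either $L_t$ or $R_t$ makes (5) a product.
2. Each $S_j$ with $j\le t$ is a function of $(X_{\le t},S_t)$. This is clear if $S_j$ is a prefix sum. If it is a suffix sum, then so is $S_t$, and $S_j=S_t+\sum_{j<i\le t}w_iX_i$.
3. The state $S_{t+1}$ is a function of $(S_t,X_{>t})$. This is clear if $S_{t+1}$ is a suffix sum. If it is a prefix sum, then so is $S_t$, and $S_{t+1}=S_t+w_{t+1}X_{t+1}$.

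Hence $(X_{t+1},S_{t+1})$ is independent of $(X_{\le t},S_{\le t})$ given $S_t$. This says that the process is a generator, whose kernels are its own conditional laws. Its output law is $P$ by construction. □

## 4 Approximation: two kernels and one integration by parts

The lower bound in Theorem 3 rests on the following inequality.

**Lemma 4** (Two-kernel bound)**.** *Let $P$ be a law on a product of two finite sets, and let $\Lambda>0$. Suppose*

$$
\Lambda\,P(u,v)\le k(v\mid u)\,\ell(u\mid v)\qquad\text{for all }u,v,
$$

*where $k,\ell\ge0$, $\sum_vk(v\mid u)\le1$ for all $u$, and $\sum_u\ell(u\mid v)\le1$ for all $v$. If $Q$ is a mixture of $K$ product laws and $\mathrm{TV}(P,Q)\le\varepsilon<1$, then $K\ge(1-\varepsilon)^2\Lambda$.*

*Proof.* Write $Q$ as in (2). We have $1-\varepsilon\le\sum\min(P,Q)\le\sum\sqrt{PQ}$. Subadditivity of the square root and then Cauchy–Schwarz give

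$$
(1-\varepsilon)\sqrt\Lambda\le\sum_{s,u,v}\sqrt{\lambda_s\,p_s(u)\,k(v\mid u)}\;\sqrt{q_s(v)\,\ell(u\mid v)}\le\sqrt1\cdot\sqrt K.\qquad\square
$$

**The auxiliary field.** Let $\beta>0$ and $M=\sum_ix_i$. Normalize the partition function $Z$ by

$$
P_{n,\beta}(x)=Z^{-1}\,2^{-n}e^{\beta M^2/(2n)}.
$$

Let $\mu_y(x)=e^{yM}/(2\cosh y)^n$ be the law of $n$ independent spins with mean $\tanh y$, and put

$$
F(y)=y-\beta\tanh y .
$$

Since $e^{\beta M^2/(2n)}$ is the average of $e^{yM}$ over $y\sim N(0,\beta/n)$,

$$
P_{n,\beta}=\int_{\mathbb R}\mu_y\,\rho(y)\,dy,\qquad
\rho(y)=\frac1Z\sqrt{\frac n{2\pi\beta}}\,\exp\Big\{-\frac n\beta\int_0^yF(t)\,dt\Big\}. \tag{6}
$$

Summing over $x$ shows that $\rho$ is a probability density. Let $Y$ have this density.

At $\beta=1$ we have $F'(t)=\tanh^2t=\sinh^2t/(1+\sinh^2t)$, which lies between $t^2/(1+t^2)$ and $t^2$. Integrating from $0$ to $y$ gives

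$$
\frac{y^3}{3(1+y^2)}\le F(y)\le\frac{y^3}{3}\qquad(y\ge0,\ \beta=1). \tag{7}
$$

**Critical lower bound.** Let $\beta=1$. As $F$ is odd, (7) gives $\int_0^yF\le y^4/12$ for all real $y$. Integrate $\rho$ and substitute $z=n^{1/4}y$ to get

$$
Z\ge\frac{n^{1/4}}{\sqrt{2\pi}}\int_{\mathbb R}e^{-z^4/12}\,dz
\ge\frac{n^{1/4}}{\sqrt{2\pi}}\int_{-2}^{2}\Big(1-\frac{z^4}{12}\Big)dz
=\frac{44\,n^{1/4}}{15\sqrt{2\pi}}\ge n^{1/4}. \tag{8}
$$

Now let $n=2m$ and split $x$ into halves $u$ and $v$. Put $\xi=m^{-1/2}\sum_iu_i$ and $\eta=m^{-1/2}\sum_iv_i$, so that $M^2/(2n)=(\xi+\eta)^2/4$. Define

$$
k(v\mid u)=\tfrac12\,2^{-m}\,e^{\eta^2/2-(\xi-\eta)^2/8},\qquad
\ell(u\mid v)=\tfrac12\,2^{-m}\,e^{\xi^2/2-(\xi-\eta)^2/8}. \tag{9}
$$

These kernels are substochastic. Indeed, $\cosh t\le e^{t^2/2}$ gives, for every real $z$,

$$
\sum_v2^{-m}\,e^{\eta^2/2-(z-\eta)^2/2}=e^{-z^2/2}\cosh^m\big(z/\sqrt m\big)\le1. \tag{10}
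$$

Average (10) over a Gaussian $z$ with mean $\xi$ and variance $3$. The factor $e^{-(z-\eta)^2/2}$ averages to $\frac12e^{-(\xi-\eta)^2/8}$, so $\sum_vk(v\mid u)\le1$. The bound for $\ell$ is symmetric.

The variance $3$ is chosen so that the two exponents in (9) add up to the Gibbs exponent:

$$
k(v\mid u)\,\ell(u\mid v)=\tfrac14\,2^{-n}e^{(\xi+\eta)^2/4}=\frac Z4\,P_{n,1}(u,v). \tag{11}
$$

By (2), Lemma 4 and (8), every generator with error at most $\varepsilon$ satisfies

$$
|\operatorname{supp}(S_m)|\ge(1-\varepsilon)^2\,\frac Z4\ge\frac{(1-\varepsilon)^2}{4}\,n^{1/4}.
$$

For odd $n=2m-1$, give $v$ only $m-1$ spins and keep the definitions of $\xi$ and $\eta$. Replace $2^{-m}$ by $2^{-(m-1)}$ in $k$ and in (10), which then holds with $\cosh^{m-1}$. Now $(\xi+\eta)^2/4=M^2/(2n+2)\ge M^2/(2n)-\frac12$. Lemma 4 therefore applies with $\Lambda=Z/(4\sqrt e)\ge n^{1/4}/7$.

**Upper bounds.** The generator will store a rounded value of $Y$. A second moment controls how many values it needs.

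**Lemma 5** (Tangent grid)**.** *Let $\beta,\sigma,\varepsilon>0$, and let $D\subset\mathbb R$ be a nonempty finite set with $\mathbb E\operatorname{dist}(Y,D)^2\le\sigma^2$. Then*

$$
K_\varepsilon(P_{n,\beta})\le|D|\,\big(1+\pi\sigma\sqrt n/\varepsilon\big).
$$

*Proof.* We have $\partial_y\mu_y(x)=(M-n\tanh y)\,\mu_y(x)$. Under $\mu_y$, the sum $M$ has mean $n\tanh y$ and variance at most $n$. Hence $\sum_x|\partial_y\mu_y(x)|\le\sqrt n$, and so $\mathrm{TV}(\mu_y,\mu_{y'})\le\frac12\sqrt n\,|y-y'|$.

Write $Y=d+\sigma\tan\theta$, where $d$ is the point of $D$ nearest to $Y$ (the smaller one in a tie) and $|\theta|<\pi/2$. Round $\theta$ toward zero to a multiple $\hat\theta$ of $\delta=\varepsilon/(\sigma\sqrt n)$. Then $\hat Y=d+\sigma\tan\hat\theta$ takes at most $|D|(1+\pi/\delta)$ values. The derivative $1+\tan^2\theta$ of the tangent increases with $|\theta|$, so

$$
\mathbb E|Y-\hat Y|\le\sigma\delta\;\mathbb E(1+\tan^2\theta)\le2\sigma\delta .
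$$

By (6) and the triangle inequality, $\mathrm{TV}(P_{n,\beta},\mathbb E\mu_{\hat Y})\le\sqrt n\,\sigma\delta=\varepsilon$. To generate $\mathbb E\mu_{\hat Y}$, draw $\hat Y$ during the first transition, keep it as the state, and emit independent spins with mean $\tanh\hat Y$. □

It remains to choose $D$ and $\sigma$. By (6), $\rho'=-(n/\beta)F\rho$, and $\rho$ has Gaussian tails. Integration by parts gives $\mathbb E[\varphi(Y)F(Y)]=(\beta/n)\,\mathbb E\varphi'(Y)$ for smooth $\varphi$ with bounded derivative. Take $\varphi(y)=y$ and $\varphi=F$, and note that $F'\le1$:

$$
\mathbb E[YF(Y)]=\frac\beta n,\qquad \mathbb E[F(Y)^2]\le\frac\beta n. \tag{12}
$$

*The case $\beta=1$.* By Cauchy–Schwarz, (7) and (12),

$$
(\mathbb EY^2)^2\le\mathbb E\Big[\frac{Y^4}{1+Y^2}\Big]\,(1+\mathbb EY^2)\le\frac3n\,(1+\mathbb EY^2).
$$

Thus $\tau=\sqrt n\,\mathbb EY^2$ satisfies $\tau^2\le3(1+\tau)$, which forces $\tau<4$. Lemma 5 with $D=\{0\}$ and $\sigma=2n^{-1/4}$ gives

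$$
K_\varepsilon(P_{n,1})\le1+2\pi n^{1/4}/\varepsilon\le8n^{1/4}/\varepsilon .
$$

*The case $\beta\ne1$.* Let $D$ be the zero set of $F$. The function $F$ is odd and strictly convex on $[0,\infty)$, with $F'(0)=1-\beta\ne0$. It therefore has at most three zeros, all simple. The ratio $|F(y)|/\operatorname{dist}(y,D)$ is continuous and positive off $D$, has a positive limit at each point of $D$, and tends to $1$ at $\pm\infty$. So it is bounded below by some $\kappa_\beta>0$ that depends only on $\beta$. By (12),

$$
\mathbb E\operatorname{dist}(Y,D)^2\le\frac{\beta}{\kappa_\beta^2\,n}.
$$

Lemma 5 now gives (4) with $C_\beta=3(1+\pi\sqrt\beta/\kappa_\beta)$. Taking logarithms yields the statements about $B_\varepsilon$ and completes the proof of Theorem 3. □

## 5 Discussion and limitations

Both sides of the critical estimate come from the cubic vanishing of $F$ recorded in (7). The upper bound on $F$ makes the partition function large, and (11) turns this into a lower bound on the number of states. The lower bound on $F$ confines the auxiliary field, and Lemma 5 turns this into a generator. Neither direction needs an estimate on the distribution of the magnetization.

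The scope is that of Anonymous (2026). Only retained states are counted, so nothing follows about running time or arithmetic precision. Theorem 3 concerns homogeneous weights, zero field and positive coupling. Our constant $C_\beta$ is not uniform near $\beta=1$, and we do not claim that the factor $1/\varepsilon$ is optimal.

## AI USE STATEMENT

This paper was written by an AI model. No statement relies on numerical computation. The proofs have not been refereed or formally verified.
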